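# Near-Optimal Workload Stratification for a Fixed Number of Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A physical design tool can compare configurations on a stratified sample of its workload. One sample must then serve several comparisons, query templates must stay whole, and every stratum needs a minimum number of samples. The existing procedure simplifies this problem to cutting one ordering of the templates. We ask whether the full problem can be solved almost optimally.

Suppose the size, means and variances of each template are given, and a fixed number $d$ of comparisons have variance targets. For every fixed $\varepsilon>0$, we give a randomized algorithm that runs in time polynomial in the workload size and meets all targets. With probability at least $1/2$, it samples at most $(1+\varepsilon)n^*+d$ queries, where $n^*$ is the optimum. The guarantee uses the exact variance formula, with integer sample sizes and the finite population correction. We also show that exact optimization is NP-hard for $d=2$, and that cutting the templates in order of their means can lose a factor linear in their number.

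## 1 Introduction

Choosing among physical database designs requires many optimizer calls. König and Nabar [1] reduce this overhead by *Delta Sampling*, which evaluates the same sampled queries in all configurations and estimates differences in cost. They save further calls by grouping query templates into strata. Each stratum must receive at least $n_{\min}$ samples, so one stratum per template is usually wasteful.

Their Section 5.1 points out a difficulty. Every pair of configurations has its own estimator and its own ordering of the templates, yet all pairs share one stratification. To keep the search manageable, they average the variances, fix one ordering and cut it greedily.

The question we study is whether these simplifications are necessary. *Given the template statistics, can one find, in polynomial time, nearly the smallest stratified sample that meets the variance target of every comparison?* For any fixed number of configurations, the answer is yes.

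### 1.1 Our Contributions

Our main result, Theorem 1, is a randomized polynomial-time approximation scheme for a fixed number $d$ of comparisons, with an additive loss of $d$ samples. It competes with all groupings of the templates and all admissible integer allocations. The work has the following parts:

- We represent templates and strata as points in a half-space. The height of a stratum is its sampling rate (Section 4).
- We split the workload into pieces that each need only a constant number of strata, while almost preserving the sample size and every variance (Section 5).
- We solve the pieces and combine them into a design that meets the targets exactly (Section 6).
- We prove that ordered strata can be far from optimal and that exact optimization is NP-hard (Section 7).

The exponent of our running time is very large. The result establishes what is possible in polynomial time and is not a practical procedure. Section 2 reviews earlier work, and Section 3 states the problem.

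## 2 Related Work

Optimum stratification goes back to Dalenius [2]. When strata must be intervals of one ordering, dynamic programming and approximation algorithms are available [3, 4]. When the strata are fixed, continuous allocation under several variance targets is a convex problem [5].

The closest formulation to ours is the *joint stratification and allocation* problem of Ballin and Barcaroli [6], whose "atomic strata" are our templates. They use a genetic algorithm, and [7, 8] compare current methods. We know of no published polynomial-time approximation guarantee for this problem. Theorem 1 applies to it for any fixed number of survey variables.

Approximation schemes exist for $k$-means in fixed dimension [9, 10, 11], but they do not cover our problem. Here each stratum chooses its own sampling rate, and the resulting assignment costs satisfy no approximate triangle inequality. Moreover, $n_{\min}$ makes the cost of a stratum non-additive, and several targets must hold at once.

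We borrow the following ideas:

- separating a clustering by adding centers [12, 13];
- using a coarse solution to guide a random decomposition [11];
- cube separators [14];
- filtering a linear program [15], and greedy piercing of balls in hyperbolic spaces [16];
- approximating a centroid by a small sample [17].

The new step is a cut that preserves all $d$ variances and the integer allocation together. Most strata keep their original sample size and can only lose templates. The lost templates move to a new stratum where their entire cost is negligible.

## 3 Problem Statement

### 3.1 Notation

The workload has $N$ queries, each with $d$ rational values. In Delta Sampling with $k$ configurations, these are the cost differences for $d\le k(k-1)/2$ pairs, and each sampled query costs $k$ optimizer calls.

There are $T$ templates. Template $i$ has $w_i$ queries, mean vector $m_i$ and variances $s_{i1}^2,\dots,s_{id}^2$, normalized by $w_i$. We assume these statistics are given. In [1], the statistics are estimated during sampling.

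A *stratum* $S$ is a set of templates. Put $N_S=\sum_{i\in S}w_i$ and
$$Q_j(S,\mu)=\sum_{i\in S}w_i\big((m_{ij}-\mu_j)^2+s_{ij}^2\big),\qquad Q_j(S)=\min_\mu Q_j(S,\mu).$$
The minimum is attained at the mean $\mu_S$ of the stratum.

An integer sample size $n_S$ is *admissible* if $\min(n_{\min},N_S)\le n_S\le N_S$, where $n_{\min}\ge1$. The stratum is *exhaustive* if $n_S=N_S$, and *sampled* otherwise. By equation 5 of [1], it contributes $\phi(N_S,n_S)Q_j(S)$ to the variance of the $j$th estimator, where
$$\phi(M,n)=\frac{M(M-n)}{n(M-1)},\qquad \phi(M,M)=0.$$
We write
$$\mathrm{cost}(S)=\big(n_S,\ \phi(N_S,n_S)Q_1(S),\dots,\phi(N_S,n_S)Q_d(S)\big).$$
Coordinates are numbered $0,\dots,d$, and vectors are compared coordinatewise.

A *design* is a partition of the templates into strata with admissible sample sizes. Its cost is the sum of their costs, and its *size* is coordinate 0 of that sum.

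### 3.2 The Stratification Problem

**Problem Formulation:** *Given the template statistics, $n_{\min}$, targets $V_1,\dots,V_d>0$ and an integer $L\geq1$, call a design feasible if its $j$th variance is at most $V_j$ for every $j$. Find the least size $n^*$ of a feasible design with at most $L$ sampled strata.*

Evaluating the whole workload is always feasible. Setting $L=N$ removes the limit on strata, which gives the setting of [1].

**Theorem 1.** *Fix $d$ and $\varepsilon>0$. There is a randomized algorithm, running in time polynomial in $N$ and the input length, that returns a feasible design with at most $(1+\varepsilon)L$ sampled strata. With probability at least $1/2$, its size is at most $(1+\varepsilon)n^*+d$.*

Repetition makes the failure probability exponentially small.

We prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$, which suffices after rescaling. Constants in $O(\cdot)$ depend only on $d$. We take $\varepsilon$ small with $1/\varepsilon$ an integer, and set $\eta=\varepsilon^2$.

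## 4 Strata as Points

The algorithm tries every $n\in\{1,\dots,N\}$ as a guess for $n^*$. We analyze the correct guess. Rescale each of the $d$ values by a power of two so that $n\le V_j\le4n$, and put
$$\Lambda=\min(L,\,n/n_{\min}),\qquad \lambda=n/\Lambda\ \ge\ n_{\min}.$$
An optimal design has at most $\Lambda$ sampled strata.

### 4.1 Centers and Linear Costs

A *center* is a point $c=(\mu,t)\in\mathbb R^d\times(0,\infty)$. The *linear cost* $v(i,c)$ of template $i$ at $c$ has coordinates
$$v_0(i,c)=w_it,\qquad v_j(i,c)=w_i\,(1/t-1)_+\big((m_{ij}-\mu_j)^2+s_{ij}^2\big).$$
A sampled stratum $S$ has its own center $c_S=(\mu_S,n_S/N_S)$.

**Lemma 1.**

*(a) A sampled stratum satisfies $\sum_{i\in S}v(i,c_S)\le\mathrm{cost}(S)$.*

*(b) For any stratum $S$ and center $c$, some admissible sample size gives $\mathrm{cost}(S)\le\sum_{i\in S}v(i,c)+(3n_{\min},0,\dots,0)$.*

*(c) If $S$ is sampled and $\emptyset\ne S'\subseteq S$, then $\min(n_S,N_{S'})$ is admissible for $S'$ and gives $\mathrm{cost}(S')\le\mathrm{cost}(S)$.*

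*Proof.* Part (a) follows from $\phi(M,n)\ge M/n-1$.

For (b), let $M=N_S$ and take
$$n_S=\min\big(M,\max(n_{\min},\lceil tM\rceil+1)\big)\le tM+3n_{\min}.$$
If $n_S=M$, all variances vanish. Otherwise $n_S\ge tM+1$. Then $t<1$ and $M-n_S\le(1-t)(M-1)$, so $\phi(M,n_S)\le1/t-1$. Also $Q_j(S)\le Q_j(S,\mu)$.

For (c), we have $Q_j(S')\le Q_j(S)$, and $\phi(M,n)$ is nondecreasing in $M\ge n$. ∎

We measure errors in all coordinates by one quantity. Let $s_i^2=\sum_js_{ij}^2$, and choose distinct rationals $u_i\in(s_i,\,2s_i+1/N]$. Place template $i$ at $p_i=(m_i,u_i)$, and define its *gauge* at $c$ by
$$\kappa(i,c)=w_i\left(\frac{|m_i-\mu|^2+u_i^2}{t}+t\right).$$
Every coordinate of $v(i,c)$ is at most $\kappa(i,c)$.

The gauge equals $2w_iu_i\cosh \mathrm{dist}(p_i,c)$ for the hyperbolic distance in the upper half-space. This motivates our construction, although the proofs do not use it.

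**The reference design:** Take an optimal design and make every stratum with $n_S>(1-\varepsilon)N_S$ exhaustive. The result is feasible and has size at most $n/(1-\varepsilon)$.

Each remaining sampled stratum has rate $t\in[1/N,1-\varepsilon]$. Hence $1/t\le(1/t-1)/\varepsilon$ and $u_i^2/t\le8s_i^2/t+2t$. Lemma 1(a) now gives
$$\Gamma:=\sum_{S\text{ sampled}}\ \sum_{i\in S}\kappa(i,c_S)=O(n/\varepsilon).\tag{1}$$

**Rounding centers:** A *site* is a center whose height $t$ is an integer power of $1+\eta$ and whose $\mu$ lies in $\eta t\,\mathbb Z^d$. We round a center $c$ to a site $\hat c$ by rounding its height up and then moving to a nearest grid point.

Each $\mu_j$ moves by at most $\eta t$. Since $2|m_{ij}-\mu_j|\le\kappa(i,c)/w_i$ and $t\le\kappa(i,c)/w_i$, expanding the square gives
$$v_j(i,\hat c)\le v_j(i,c)+2\eta\,\kappa(i,c)\quad(0\le j\le d),\qquad \kappa(i,\hat c)=O(\kappa(i,c)).\tag{2}$$

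A *plan* is a finite set of sites together with an assignment of each template to one of them or to exhaustive evaluation. The *reference plan* assigns each sampled stratum $S$ of the reference design to $\hat c_S$, and evaluates the other templates exhaustively.

### 4.2 A Coarse Plan

The algorithm does not know the reference plan, so it computes a coarse substitute.

**Lemma 2.** *In polynomial time we can find a plan, called the guide, whose site set $Z$ satisfies $|Z|\le T$ and*
$$\lambda|Z|+\sum_i\kappa_i=O(n/\varepsilon).$$
*Here $\kappa_i$ is the gauge of template $i$ at its site, or $w_i$ if it is evaluated exhaustively.*

*Proof.* Use the candidate centers $(m_i,2^{-a})$ with $0\le a\le\lceil\log_2N\rceil$. Solve the linear program
$$\min\ \lambda\sum_co_c+\sum_i\Big(w_ie_i+\sum_c\kappa(i,c)\xi_{ic}\Big)$$
subject to $e_i+\sum_c\xi_{ic}=1$, $e_i\ge0$ and $0\le\xi_{ic}\le o_c$.

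In the reference design, move each $\mu_S$ to the closest template mean in $S$, and round its rate up to a power of two. This multiplies gauges by at most 4. By (1), the program therefore has value $O(n/\varepsilon)$.

Let $b_i$ be twice the fractional cost of template $i$, divided by $w_i$. If $b_i\ge1$, evaluate $i$ exhaustively. Otherwise, by Markov's inequality, the set
$$B_i=\{c:\kappa(i,c)\le w_ib_i\}$$
has total $o$-value at least $1/2$.

Scan these templates by increasing $b_i$. Whenever $B_i$ is disjoint from the sets selected so far, select it and open the center $(m_i,b_i)$. This opens at most $\min(T,\,2\sum_c o_c)$ centers.

For every scanned template $i'$, the set $B_{i'}$ meets a selected $B_i$ with $b_i\le b_{i'}$. Let $(\mu,t)$ be a common element. Then
$$t\le b_i,\qquad |m_i-\mu|^2\le b_i^2,\qquad |m_{i'}-\mu|^2+u_{i'}^2\le b_ib_{i'}.$$
Consequently
$$\frac{\kappa(i',(m_i,b_i))}{w_{i'}}\le\frac{2b_ib_{i'}+2b_i^2}{b_i}+b_i\le5b_{i'}.$$
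Assign $i'$ to this center. Finally, round all opened centers to sites and apply (2). ∎

## 5 Partitioning the Workload

Set
$$\beta=\tfrac12\,3^{-(d+1)},\qquad \gamma=\frac1{4d+3},\qquad K=\big(C/\eta^{d+1}\big)^{4d+3},$$
where $C$ is a sufficiently large integer depending on $d$.

We build a binary tree. Each node has a set of templates and a guide for them, and the root has all templates. At a node, put mass 1 on each site of the guide and mass $\nu_i=\min(1,\kappa_i/\lambda)$ on each template point $p_i$. The numbers $\nu_i$ are fixed at the root.

Write $\ell$ for the total mass of a node. By Lemma 2, the root has $\ell=O(\Lambda/\varepsilon)$, and always $\ell\le2T$ there. A node with $\ell\le K$ is a leaf. Every other node is cut by Algorithm 1.

### 5.1 A Single Cut

> 1. Find a smallest closed axis-parallel cube in $\mathbb R^{d+1}$ with mass at least $\beta\ell$. Let $r$ be its half-side. Take its center $z=(x,h)$ to be the midpoint of the bounding box of the points it contains.
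> 2. Put $q=\lfloor\ell^\gamma\rfloor$, $H=\max(r,h)$ and $g=(x,H)$. Define
> $$R=\{(\mu,t):\|\mu-x\|_\infty\le qH,\ \ H/q^3\le t\le qH\}.$$
> 3. Choose $a\in\{0,\dots,q-1\}$ uniformly at random. The *shell* consists of the points whose $\ell_\infty$-distance from $z$ lies in $\big(r+ar/q,\ r+(a+1)r/q\big]$. A point is *inside* if this distance is at most $r+(a+\frac12)r/q$, and *outside* otherwise.
> 4. Send each template to the inside or the outside child, according to $p_i$.
> 5. Let $D$ consist of $\hat g$ and all sites of the plan in the shell or in $R$. Give $D$ to both children. Give each other site to the child on its side.
> 6. If a template's site is missing from its child, *reroute* the template to $\hat g$.
>
> **Algorithm 1:** Cutting a node

Steps 1–4 depend only on the guide and on the random choice. Steps 5 and 6 can be applied to any plan. The algorithm applies them to the guide. In the analysis, we also apply them to the reference plan.

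No point carries mass above 2, so $r>0$. The region $R$ contains $\hat g$. It meets $O(\eta^{-1}\log q)$ site heights, with $O((q^4/\eta)^d)$ sites at each. By the choice of $K$,
$$R\text{ contains at most }q^{4d+2}\le\ell/q\text{ sites.}\tag{3}$$

**Balance:** The cube of half-side $2r$ about $z$ is covered by $3^{d+1}$ cubes of half-side $2r/3$. By the minimality of $r$, its mass is less than $\ell/2$.

The shell lies in this cube and avoids the cube of half-side $r$. By (3), the inside child therefore has mass between $\beta\ell$ and $\ell/2+\ell/q$. The outside child has mass between $\ell/2$ and $(1-\beta)\ell+\ell/q$. Since $q\ge2/\beta$,
$$\text{both children have mass in }[\beta\ell,\ (1-\beta/2)\ell].\tag{4}$$
Thus the tree has depth $O(\log (2T))$ and polynomial size.

**Lemma 3.** *In any plan, a template $i$ rerouted from site $c$ satisfies $\kappa(i,\hat g)\le\eta\,\kappa(i,c)$.*

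*Proof.* Write $c=(\mu,t)$ and $\rho=\|p_i-c\|_\infty$. The site $c$ lies in neither the shell nor $R$, and the cut separates it from $p_i$. Hence $\rho\ge r/(2q)$, and one of the two points lies in the cube of half-side $2r$ about $z$. We show that $\kappa(i,g)=O(1/q)\,\kappa(i,c)$. The lemma then follows from (2) and the choice of $K$.

*Case 1: $t<H/q^3$.* We claim that $\rho\ge H/(8q)$. This is immediate if $H\le4r$. Otherwise $H=h>4r$, and every point of the cube has height above $H/2$. Then $p_i$ must be the point in the cube, and $\rho\ge H/2-t\ge H/4$.

Next, $\|p_i-z\|_\infty\le\rho+2r$. It follows that
$$\frac{\kappa(i,g)}{w_i}=O\Big(\frac{\rho^2+H^2}{H}\Big)=O\Big(\frac{q^2\rho^2}{H}\Big),\qquad \frac{\kappa(i,c)}{w_i}\ge\frac{\rho^2}{t}\ge\frac{q^3\rho^2}{H}.$$

*Case 2: $t\ge H/q^3$.* Since $c\notin R$, either $t>qH$ or $\|\mu-x\|_\infty>qH$. So $c$ is not in the cube, and $p_i$ is. Therefore $\kappa(i,g)/w_i=O(H)$, whereas
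$$\kappa(i,c)/w_i\ge\max\big(t,\,2|m_i-\mu|\big)\ge qH.\qquad∎$$

### 5.2 Counting the Shared Sites

At each cut, let $\Delta$ be the sum of $|D|+1$ over the two plans, the guide and the reference plan. Let $X$ be the sum of $\Delta$ over all cuts.

**Lemma 4.** *With probability at least $1/2$, $X\le\varepsilon\Lambda$.*

*Proof.* For a node, let $Y$ be its mass $\ell$ plus the number of sites in its reference plan. The $Y$-values of its children sum to at most $Y+\Delta$.

Condition on the cuts above the node. Each site lies in at most one of the $q$ possible shells. Together with (3), this gives
$$\mathbb E\Delta\le Y/q+2\ell/q+2\le5Y/q\le10\,\ell^{-\gamma}Y.$$
Define
$$F(\ell)=\exp\Big(B\big((\beta K)^{-\gamma}-\ell^{-\gamma}\big)\Big),\qquad B=\frac{10}{(1-\beta/2)^{-\gamma}-1}.$$
This function is increasing and is at least 1 for $\ell\ge\beta K$. It also satisfies $(1+10\ell^{-\gamma})F((1-\beta/2)\ell)\le F(\ell)$.

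We claim that, for a node with $\ell\ge\beta K$, the expected sum of $\Delta$ in its subtree is at most $Y(F(\ell)-1)$. This holds at leaves. At any other node, put $F_1=F((1-\beta/2)\ell)$. By (4) and induction, the expected sum is at most
$$\mathbb E\Delta+(Y+\mathbb E\Delta)(F_1-1)=(Y+\mathbb E\Delta)F_1-Y\le Y(F(\ell)-1).$$

If the root is a leaf, then $X=0$. Otherwise it has $Y=O(\Lambda/\varepsilon)$, so $\mathbb EX=O(K^{-\gamma}\Lambda/\varepsilon)\le\varepsilon\Lambda/2$. Markov's inequality completes the proof. ∎

### 5.3 The Cost of the Partition

**Lemma 5.** *If $X\le\varepsilon\Lambda$, there is a design with the following properties:*

1. *Every stratum lies within one leaf.*
2. *Each leaf has at most $K/\varepsilon$ sampled strata, and there are at most $(1+2\varepsilon)\Lambda$ in total.*
3. *The size is at most $(1+O(\varepsilon))n$, and the $j$th variance is at most $(1+O(\varepsilon))V_j$.*

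*Proof.* We first make the reference design respect the leaves, and then limit the number of strata per leaf.

**Respecting the leaves:** Exhaustive strata can be split among the leaves at no cost.

Call a site in a leaf's reference plan *marked* if it belonged to $D$ at an ancestor of that leaf. A cut creates at most $2|D|$ marked copies and passes every other site to exactly one child. So the leaves hold at most $2X$ marked sites in total.

Let $S$ be a sampled stratum of the reference design. Follow $\hat c_S$ down from the root as long as it is not in $D$. Every template of $S$ that leaves this path is rerouted. There are two possibilities.

- *The path reaches a leaf.* Keep the templates of $S$ that were never rerouted, if any, as one stratum in that leaf. By Lemma 1(c), it costs at most $\mathrm{cost}(S)$.
- *The site enters $D$.* The templates of $S$ that are never rerouted end at marked copies of $\hat c_S$. By Lemma 1(a) and (2), their total linear cost exceeds $\mathrm{cost}(S)$ by at most $2\eta\sum_{i\in S}\kappa(i,c_S)$ in each coordinate.

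A rerouted template of $S$ also ends at a marked site. By Lemma 3 and (2), every coordinate of its final linear cost is $O(\eta)\,\kappa(i,c_S)$.

Form one stratum from the templates not yet placed at each marked site of each leaf, using Lemma 1(b). This gives a design $\mathcal D$ that satisfies property 1 and has at most $\Lambda+2X\le(1+2\varepsilon)\Lambda$ sampled strata. By (1), its cost exceeds that of the reference design by at most
$$O(\eta\Gamma)+6n_{\min}X=O(\varepsilon n)$$
in each coordinate.

**Limiting the strata per leaf:** Call a leaf *crowded* if $\mathcal D$ has more than $K/\varepsilon$ sampled strata in it. There are at most $3\varepsilon\Lambda/K$ crowded leaves. We replace the design in each of them as follows.

- A template with $\nu_i=1$ stays exhaustive if it was exhaustive in $\mathcal D$. Otherwise it becomes a stratum by itself, at the center of its stratum in $\mathcal D$. By Lemma 1(a), these templates' linear and exhaustive costs together are at most the old cost of the leaf.
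- Every other template follows the guide of the leaf. Rerouting never increases a gauge, so each coordinate of its linear or exhaustive cost is at most $\kappa_i=\lambda\nu_i$. These bounds sum to at most $K\lambda$.

The leaf has mass at most $K$, so this creates at most $K$ sampled strata, fewer than before. By Lemma 1(b), each coordinate of the leaf's cost rises by at most $K\lambda+3Kn_{\min}\le4K\lambda$.

Over all crowded leaves, the increase is at most $12\varepsilon\Lambda\lambda=12\varepsilon n$. Since $V_j\ge n$, all three properties hold. ∎

## 6 Computing the Design

We now search for a design nearly as good as the one in Lemma 5, and then remove its excess variance.

**Candidate means:** Draw $1/\varepsilon$ templates independently from a stratum $S$, with probabilities $w_i/N_S$. Let $\bar\mu$ be the average of their means. Then
$$\mathbb E\,Q_j(S,\bar\mu)=Q_j(S)+N_S\,\mathbb E(\bar\mu_j-\mu_{S,j})^2\le(1+\varepsilon)Q_j(S).$$
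We may choose the draw separately for each coordinate. Hence one set of at most $T^{d/\varepsilon}$ vectors contains, for every $S$, a vector $\mu$ with $Q_j(S,\mu)\le(1+\varepsilon)Q_j(S)$ for all $j$.

**Solving a leaf:** Enumerate all lists of at most $K/\varepsilon$ *slots*. A slot specifies a number of queries $M$, an admissible sample size $n'<M$ and a candidate mean $\mu$.

For putting template $i$ in a slot, charge
$$\phi(M,n')\,w_i\big((m_{ij}-\mu_j)^2+s_{ij}^2\big)$$
to variance $j$, rounded up to a multiple of $\varepsilon V_j/T$. A template may instead be evaluated exhaustively.

Process the templates of the leaf by dynamic programming. A state records the number of queries in each slot and the $d$ total charges. Discard states with a charge above $2V_j$, and accept those in which every slot holds exactly its specified number of queries. The charges of an accepted state bound the true variances from above.

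**Combining the leaves:** A second dynamic program chooses one accepted state per leaf. It records the total size, the number of sampled strata and the $d$ total charges.

Rounding adds at most $\varepsilon V_j$ to variance $j$ over the whole workload. By Lemmas 4 and 5, there is a fixed $\zeta=O(\varepsilon)\le 1/2$ for which, with probability at least $1/2$, we find a design that has

- size at most $(1+\zeta)n$,
- at most $(1+2\varepsilon)\Lambda$ sampled strata, and
- $j$th variance at most $(1+\zeta)V_j$ for every $j$.

**Meeting the targets exactly:** Let $W_{Sj}$ be the contribution of stratum $S$ to variance $j$. Find an optimal vertex of the linear program
$$\min\sum_Sx_Sn_S\quad\text{subject to}\quad\sum_Sx_SW_{Sj}\ge2\zeta\sum_SW_{Sj}\ \ (1\le j\le d),\qquad0\le x_S\le1.$$
Setting every $x_S=2\zeta$ is feasible, and a vertex has at most $d$ fractional coordinates.

Raise each $n_S$ to $\min(N_S,\ n_S+\lceil x_Sn_S\rceil)$. This multiplies $W_{Sj}$ by at most $1/(1+x_S)\le1-x_S/2$. Each variance is now at most $(1-\zeta)(1+\zeta)V_j\le V_j$. The size is at most $(1+2\zeta)(1+\zeta)n+d$, and no new sampled stratum appears.

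The algorithm returns the smallest design obtained over all guesses $n$, with evaluation of the whole workload as a default.

**Overhead:** For fixed $d$, the smallest cube can be found by enumerating bounding boxes. All numbers are rational. Each cut enlarges the range of coordinates by at most a constant factor, and rounding to sites keeps their bit lengths polynomial.

The dynamic programs dominate, with $N^{O(K/\varepsilon^2)}$ states up to a factor depending on $d$ and $\varepsilon$. These bounds hold for every guess $n$. This proves Theorem 1. ∎

## 7 Comparison to Ordered and Exact Stratification

### 7.1 Ordered Strata

With exact template means, the splitting procedure of [1] produces strata that are intervals in the order of those means. No method of choosing the split points avoids the following loss.

**Proposition 1.** *For $d=1$ and all $M,n_{\min}\ge1$, there is an instance with $2M$ templates and no limit on strata such that $n^*\le2n_{\min}$, while every feasible design with interval strata has size at least $M$.*

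*Proof.* Put $W=6M^3$, $\tau=1/(2M^2W)$ and $V_1=9M^2$. Template $i$ has mean $1+i\tau$. An odd template has $W$ queries of equal value. An even template has two queries, at its mean $\pm1$.

Use one stratum for the odd templates and one for the even templates, each with the least admissible sample size. Since $\phi(N_S,n_S)\le N_S$, the total variance is at most
$$(MW)^2(2M\tau)^2+4M^2\big(1+(2M\tau)^2\big)\le9M^2.$$

Now consider interval strata. If every even template is alone in its stratum, the size is at least $M$. Otherwise some stratum contains both an even and an odd template. It has $Q_1(S)\ge2$ and $N_S\ge W$. Feasibility then requires $2(W/n_S-1)\le9M^2$, so $n_S\ge M$. ∎

### 7.2 Exact Optimization

**Proposition 2.** *Computing $n^*$ is NP-hard, even with $d=2$, $n_{\min}=1$, one query per template and no limit on strata.*

*Proof.* It is NP-complete to decide whether a finite set of cells in the square lattice can be tiled by L-shaped trominoes [18]. Given $N$ cells, with $N$ divisible by 3, make each cell a template whose two values are its coordinates. Set $V_1=V_2=2N/3$.

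An L-tromino with one sample contributes 2 to each variance. A tiling therefore gives a feasible design of size $N/3$.

Conversely, consider a stratum with $M\ge2$ cells. Put $x=M/n_S$, and let $\bar D$ be the mean squared distance between its pairs of cells. Its two variances sum to $n_S\,x(x-1)\bar D/2$.

The squared distances among any three cells sum to at least 4, with equality only for an L-tromino. Hence $\bar D\ge4/3$ when $M\ge3$. Since
$$\tfrac23x(x-1)=\tfrac{10}3x-6+\tfrac23(x-3)^2,$$
the two variances sum to at least $\frac{10}3M-6n_S$. Equality requires that $M=3n_S$ and that every triple be an L-tromino. The latter forces $M\le4$, so the stratum is a single L-tromino. For $M\le2$, direct calculation shows that the same inequality holds strictly.

In a feasible design of size at most $N/3$, summing over the strata gives
$$\tfrac43N\ \ge\ \text{total variance}\ \ge\ \tfrac{10}3N-6\cdot\tfrac N3=\tfrac43N.$$
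Equality therefore holds in every stratum, and the strata form a tiling. ∎

## 8 Conclusion and Outlook

Given the template statistics and a fixed number of comparisons, one shared stratification can be optimized in randomized polynomial time to within a factor $1+\varepsilon$ and $d$ extra samples. The templates need not be ordered, the variances need not be averaged, and the minimum sample size per stratum can be respected exactly.

Three questions remain open. The first is whether the exponent of the running time can be made independent of $\varepsilon$. The second is whether a limit of $L$ strata can be kept without the factor $1+\varepsilon$. The third is how much of the guarantee survives when the statistics are learned during sampling and strata can only be refined, as in [1].
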